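# The LQP-SQP alternating direction method without correction: exact worst-case last-iterate rates for linear programs and cocoercive variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictor of the LQP-SQP alternating direction method is an Arrow–Hurwicz step in which projections are replaced by interior proximal terms. We study this step alone, without correction, extrapolation or averaging. Suppose that the mapping is $1/L$-cocoercive, the scaled constraint matrix has norm at most one, and the step $\beta$ is such that $\beta(1+L)$ is below a constant depending only on the kernels. After $t\ge\beta^{-2}$ iterations, the worst-case residual of the last iterate, relative to the largest norm of the iterates, has exact order
$$\frac1{\beta\sqrt t}+\beta^{7/2}+\sqrt{\beta L}.$$
The constants are independent of the dimension, and no uniqueness or nondegeneracy is assumed. For linear programs ($L=0$), the best such step gives exact order $t^{-7/18}$, and each such step admits a linear program on which the method cycles. If a linear program has a nonempty bounded primal-dual solution set, then small decreasing steps bring the iterates within $O(t^{-7/18})$ of that set.

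**Keywords:** Variational inequality, logarithmic-quadratic proximal method, square quadratic proximal method, Arrow–Hurwicz method, last-iterate rate.

**MSC:** 90C33, 90C05, 65K15.

## 1. Introduction

Write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and positive orthants, and $P_\Omega$ for the projection onto $\Omega=\mathbb R^n_+\times\mathbb R^m_+$. Take $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^m$ and $f:\mathbb R^n_+\to\mathbb R^n$. The variational inequality of $f$ over $\{x\ge0:A^\top x\le b\}$ has the primal-dual form
$$u^*\in\Omega,\qquad (u-u^*)^\top F(u^*)\ge0\quad\forall u\in\Omega,\tag{1.1}$$
where
$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)+Ay\\ b-A^\top x\end{pmatrix}.$$
Its solution set $\Omega^*$ consists of the zeros of the residual
$$e(u)=u-P_\Omega[u-F(u)]=\min\{u,F(u)\}.$$
When $f$ is constant, (1.1) is a linear program together with its dual.

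The simplest alternating scheme for (1.1) is that of Arrow and Hurwicz [2]:
$$y^{k+1}=P_{\mathbb R^m_+}[y^k+\beta(A^\top x^k-b)],\qquad x^{k+1}=P_{\mathbb R^n_+}[x^k-\beta(f(x^k)+Ay^{k+1})].\tag{1.2}$$
On linear programs its iterates can circle a solution forever, however small $\beta$ is [4, 10]. Recent progress concerns their averages. Nan et al. [14, 15] proved an $O(1/t)$ ergodic rate for matrix games, and Tyurin et al. [19] report extensions to bounded convex domains. Nan and Kroer [16] obtained logarithmic regret for alternating mirror descent. To make the iterates themselves converge, one usually adds a second step, as in the extragradient method [13], whose last-iterate rate is $O(t^{-1/2})$ [5].

Methods based on the logarithmic-quadratic proximal (LQP) term [3] follow the same pattern [11]. Alhomaidan, Bnouhachem and Latif [1] combine this term with a square quadratic proximal (SQP) term. Their predictor solves, componentwise and in this order,
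$$\begin{aligned}\beta(b-A^\top x^k)+\tfrac\nu2(y-y^k)+\nu\mu\big(y^k-(y^k)^{3/2}y^{-1/2}\big)&=0,\\ \beta(f(x^k)+Ay)+x-x^k+\mu\big(x^k-(x^k)^2x^{-1}\big)&=0.\end{aligned}\tag{1.3}$$
They follow it with a correction step and give an ergodic rate.

In this paper we determine what (1.3) achieves by itself. The interior terms damp the rotation that defeats (1.2). Put $R_t=\max_{0\le k\le t}\|u^k\|$. Under Assumption A below, in the scaled variables of Section 2, and for $\beta(1+L)\le\beta_0(\mu)$ and $t\ge2$, we prove
$$\|e(u^t)\|\le CR_t\Big(\frac1{\beta\sqrt t}+\beta^{7/2}+\sqrt{\beta L}\Big)\tag{1.4}$$
(Theorem 5.1). For $t\ge\beta^{-2}$, none of the three terms can be improved (Theorem 6.5). The term $\beta^{7/2}$ comes from fourth-order contacts between a constraint slack and zero. Theorem 4.3 gives a weaker polynomial rate in terms of the initial data on every solvable problem. Corollary 5.2 gives convergence to the solution set in a single run under strict feasibility.

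Our starting point is a regularized gap function of Fukushima's type [7]. Using such a function together with monotonicity along the trajectory is familiar from continuous-time traffic and population dynamics [6, 12, 18]. We correct it by higher-order terms, in the spirit of modified energies [9]. The cycles use cyclic symmetry, as in [8]. The main new ingredient is the scalar inequality of Theorem 3.3, which holds uniformly up to the boundary of the orthant.

**Assumption A.**

- **A1.** For some $L\ge0$ and all $x,x'\in\mathbb R^n_+$, we have $\|f(x)-f(x')\|^2\le L(x-x')^\top(f(x)-f(x'))$.
- **A2.** $\|A\|\le1$.

Condition A2 is a normalization. Condition A1 is stronger than the monotonicity assumed in [1]. It covers linear programs ($L=0$) and Lipschitz gradients of convex functions on $\mathbb R^n$. It also covers the traffic mappings of [1] when the link costs and the negatives of the inverse demands are strongly monotone and Lipschitz.

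Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\mu$. We write $a\asymp a'$ when $ca'\le a\le Ca'$.

## 2. LQP-SQP ADM without correction

Fix $\mu>0$. For $r\in\{1,\frac12\}$ and $\lambda>0$, let
$$\psi_r(\lambda)=\frac{\lambda-1+\mu(1-\lambda^{-r})/r}{1+\mu}.$$

**Algorithm 2.1.**

*Step 0.* Choose $\beta>0$ and $u^0\in\mathbb R^n_{++}\times\mathbb R^m_{++}$. Set $k=1$.

*Step 1 (SQP).* Put $g_y^k=\beta(A^\top x^{k-1}-b)$. Find $y^k>0$ from $y_i^{k-1}\psi_{1/2}(y_i^k/y_i^{k-1})=g_{y,i}^k$.

*Step 2 (LQP).* Put $g_x^k=-\beta(f(x^{k-1})+Ay^k)$. Find $x^k>0$ from $x_i^{k-1}\psi_1(x_i^k/x_i^{k-1})=g_{x,i}^k$. Increase $k$ and return to Step 1.

**Remark 2.2.** Let $G=(1+\mu)\operatorname{diag}(I_n,\frac\nu2I_m)$. Replacing $u$ by $G^{1/2}u$ and $F$ by $G^{-1/2}F$ turns (1.3) into Algorithm 2.1. Rescaling $F$ and $\beta$ then gives A2. All statements refer to these variables.

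Fix either kernel and put $\chi=\psi_r^{-1}-1$. This is a smooth function on $\mathbb R$ with
$$\chi(0)=0,\quad\chi'(0)=1,\quad\chi'>0,\quad\chi''>0,\quad\chi(-\infty)=-1,\quad\chi'(+\infty)=1+\mu.$$
Set $\theta=\chi''(0)/2$. Each coordinate $z>0$ is updated to $z^+=z+d(z,g)$, where $d(z,g)=z\chi(g/z)$. Define
$$v(z,g)=g\,d(z,g),\qquad V(z,g)=\int_0^gd(z,s)\,ds,\qquad D(z,g)=V(z,g)-V(z^+,g).$$

**Lemma 2.3.** *For $z>0$ and $g,g'\in\mathbb R$, the following hold.*

1. *$|d|\asymp|\min\{z,-g\}|$, $d^2\le Cv$ and $cv\le V\le v$. If $|g|\le z$, then $d=g+\theta g^2/z+O(|g|^3/z^2)$.*
2. *$0\le d-g\le d^2/z^+$, and $d>g$ unless $g=0$. If $g<0$, then $z^+|g|\le z^2$.*
3. *$0\le D\le v$ and $D\asymp\min\{v,g^4/z^2\}$. In particular, $v\le C(z\sqrt D+D)$.*
4. *$v(z,g')\le C\big(V(z,g)+(g'-g)^2\big)$.*

*Proof.* Part 1 follows from the listed properties of $\chi$.

The lower bound in part 2 follows from strict convexity. With $\lambda=z^+/z$, the product $(d-g)z^+$ equals $\frac\mu{1+\mu}z^2$ times $(\lambda-1)^2$ for LQP, or times $\lambda^2-3\lambda+2\sqrt\lambda\le(\lambda-1)^2$ for SQP. This gives the upper bound. For $g<0$ it follows that $z^+|g|\le z^+|d|+d^2=z|d|\le z^2$.

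For part 3, put $s=g/z$ and $\Theta(s)=\int_0^1(1-a)\chi'(as)\,da$. Then $\Theta'>0$ and
$$D=g^2\big(\Theta(s)-\Theta(s/\lambda)\big),\qquad s-s/\lambda=s\chi(s)/\lambda.$$
Hence $D\asymp g^2s^2$ on each bounded range of $s$. As $s\to+\infty$, the ratio $s/\lambda$ has a finite limit, so $D\asymp g^2\asymp v$. As $s\to-\infty$, both $V(z,g)$ and $v$ are asymptotic to $z|g|$, while $V(z^+,g)\le z^+|g|=o(z|g|)$. This proves part 3.

For part 4, use part 1 if $|g'-g|\le|g|/2$. Otherwise use $v(z,g')\le Cg'^2\le C(g'-g)^2$. □

## 3. Basic results

This section concerns one coordinate with arbitrary inputs. Let $z_0>0$ and $g_1,g_2,\ldots\in\mathbb R$, and put $z_k=z_{k-1}+d_k$. Here $d_k,v_k,D_k$ denote the values of $d,v,D$ at $(z_{k-1},g_k)$. Write $\Delta g_k=g_{k+1}-g_k$ and
$$\delta g_k=\frac{8(g_{k+1}-g_{k-1})-(g_{k+2}-g_{k-2})}{12},\qquad\tau_k=|\Delta^5g_k|\big(|\Delta^4g_k|+|\Delta^4g_{k+1}|\big),$$
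$$\gamma_k=\max_{|j|\le3}|g_{k+j}|,\qquad s_k=\max_{|j|\le3}|g_{k+j}-g_k|.$$
Note that $|\Delta^5g_k|^2\le\tau_k$. Our aim is a lower bound for $\sum d_k\,\delta g_k$.

We first make the quadratic and cubic parts of this sum telescope. The quadratic form
$$Q_k=\tfrac23g_kg_{k+1}-\tfrac1{12}(g_kg_{k+2}+g_{k-1}g_{k+1})$$
satisfies $g_k\delta g_k=Q_k-Q_{k-1}$.

Let $p_k$ be the polynomial of degree at most four that interpolates $g$ at $k-2,\dots,k+2$. Then $p_k'(k)=\delta g_k$. With $\partial$ denoting differentiation, the series $\mathcal B=\partial/(1-e^{-\partial})=1+\partial/2+\cdots$ acts on polynomials and satisfies $\mathcal Bp(s)-\mathcal Bp(s-1)=p'(s)$. Put $T_k=\mathcal B(p_k^3/3)(k)$, which is a fixed cubic form in $g_{k-2},\dots,g_{k+2}$. Since
$$p_k(s)-p_{k-1}(s)=\frac{\Delta^5g_{k-3}}{24}\prod_{j=-2}^1(s-k-j),$$
we have
$$g_k^2\,\delta g_k=T_k-T_{k-1}+O(\gamma_k^2\sqrt{\tau_{k-3}}).\tag{3.1}$$

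Define $W_k=V(z_k,g_k)+U_k$, where
$$U_k=\begin{cases}Q_k-\frac12g_k^2+\dfrac\theta{z_k}\big(T_k-\frac13g_k^3\big)&\text{if }\max_{|j|\le2}|g_{k+j}|\le z_k,\\0&\text{otherwise.}\end{cases}$$
On constant inputs, $Q_k=g_k^2/2$ and $T_k=g_k^3/3$. Therefore, for $i\in\{k-1,k\}$,
$$|U_i|\le C\min\{\gamma_k,z_i\}\,s_k.\tag{3.2}$$
We also have $\gamma_k\le|g_i|+2s_k$, and $V(z_i,g_i)\asymp g_i^2$ whenever $U_i\ne0$. With Lemma 2.3, this gives
$$W_k\ge cv_{k+1}-Cs_k^2,\qquad W_{k-1}\le C(v_{k-1}+s_k^2).\tag{3.3}$$

**Lemma 3.1.** *There are constants $\eta_0\in(0,\frac14]$ and $C_0>0$ with the following property. For $k\ge4$, put*
$$\sigma_k=d_k\delta g_k-W_k+W_{k-1}+C_0\tau_{k-3},\qquad m_k=\min\{\gamma_k^2,\gamma_k^4/z_{k-1}^2\}.$$
*Then $\sigma_k\ge\frac12D_k-Cm_k$. If $s_k\le\eta_0\gamma_k$, then $\sigma_k\ge\frac12D_k$.*

*Proof.* Write $z=z_{k-1}$. We have $\sigma_k=D_k+C_0\tau_{k-3}+E$, where
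$$E=d_k\delta g_k-\int_{g_{k-1}}^{g_k}d(z,s)\,ds-U_k+U_{k-1}.$$
Fix $c_1\le\frac12$ so small that $\gamma_k\le c_1z$ implies $z_k\ge z/2$.

Suppose that $\gamma_k\le c_1z$. Then $U_k$ and $U_{k-1}$ are both given by the first formula in their definition. Insert the expansion in Lemma 2.3(1), the identity for $Q_k$, and (3.1). Replacing $z_k$ by $z$ in $U_k$ costs $O(\gamma_k^3s_k/z^2)$. The quadratic and cubic terms cancel, leaving
$$|E|\le C\gamma_k^3s_k/z^2+C\gamma_k^2\sqrt{\tau_{k-3}}/z.$$
This is at most $Cm_k+C\tau_{k-3}$. If $s_k\le\eta_0\gamma_k$, then $D_k\asymp\gamma_k^4/z^2$, and so $|E|\le(C\eta_0+\frac14)D_k+C\tau_{k-3}$.

Suppose that $\gamma_k>c_1z$. By (3.2), $|E|\le C\gamma_k^2\le Cm_k$. If $s_k\le\eta_0\gamma_k$, then Lemma 2.3 gives $D_k\asymp\gamma_k|d_k|$. It also shows that $z_{k-1}$, $z_k$ and the integrand in $E$ are $O(|d_k|)$. Hence $|E|\le C|d_k|s_k\le C\eta_0D_k$.

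It remains to take $\eta_0$ small and $C_0$ large. □

Call $k$ *regular* if $s_k\le\eta_0\gamma_k$. The next lemma shows that a loss at an irregular index is recovered nearby, provided that the input is almost cubic.

**Lemma 3.2.** *There is an integer $K\ge4$, depending only on $\mu$, with the following property. Let $k\ge3K$ be irregular, and suppose that*
$$|\Delta^4g_j|\le\gamma_k/K\qquad\text{for }|j-k|\le K.\tag{3.4}$$
*Then, for some integer $1\le N\le K$, all $j$ with $N<|j-k|\le2N$ are regular, and*
$$\sum_{|j-k|\le N}\sigma_j\ge\frac1K\sum_{|j-k|\le N}D_j.$$

*Proof.* Suppose that there is a counterexample for every $K$. Shift the index $k$ to $0$. The recursion is invariant under a common scaling of $z$ and $g$, and $\sigma_j,D_j$ scale quadratically, so we may take $\gamma_0=1$.

Along a subsequence, $g_j\to p(j)$ for every $j\in\mathbb Z$, where $p$ is a polynomial of degree at most three. It is nonconstant because $s_0>\eta_0$. Hence there is $N_0$ such that each fixed $j$ with $|j|>N_0$ is regular for large $K$. To reach a contradiction, it suffices to find fixed $N\ge N_0$ and $c'>0$ such that
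$$\sum_{|j|\le N}\sigma_j\ge c'\sum_{|j|\le N}D_j\tag{3.5}$$
for all large $K$ in a subsequence.

For fixed $j$, the difference $z_j-z_0$ stays bounded. Put $\varrho=\max\{1,z_0^2\}$. Then $\varrho m_j$ and $\varrho D_j$ stay bounded, and we may assume that $\varrho D_j\to\bar D_j$. If $\sum_j\bar D_j=\infty$, Lemma 3.1 gives (3.5) with $c'=\frac14$ and $N$ large. This includes the case $z_0\to\infty$, in which $\bar D_j\asymp p(j)^4$.

We may therefore assume that $z_j\to\bar z_j<\infty$ for all $j$ and that $\sum_j\bar D_j<\infty$. Since $|d_j|\le C|g_j|$, the ratio $\bar z_{j-1}/|j\,p(j)|$ is bounded for large $|j|$. As $p$ is nonconstant, $p(j)^4/\bar z_{j-1}^2$ stays away from zero. Lemma 2.3(1,3) now forces
$$|p(j)|\cdot|\min\{\bar z_{j-1},-p(j)\}|\to0\qquad(|j|\to\infty).$$
Thus $p(j)\to-\infty$ and $\bar z_j\to0$ in both directions. In particular, $p$ is quadratic, say with $p''=-2\alpha<0$.

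Take $N$ large, and then $K$ large. We have $U_{-N-1}=U_N=0$, and $\delta g_j-\delta g_{j+1}\ge\alpha$ for $|j|\le N$. Summation by parts gives
$$\sum_{|j|\le N}\sigma_j\ge\alpha\sum_{j=-N}^{N-1}z_j+\big(W_{-N-1}-z_{-N-1}\delta g_{-N}\big)-\big(W_N-z_N\delta g_N\big).$$
Since $W_{-N-1}\ge cz_{-N-1}|g_{-N-1}|$ and $|p|$ grows faster than $|p'|$, the first bracket is at least $\alpha z_{-N-1}$. By Lemma 2.3(2), the second bracket plus $\alpha z_N$ is at most
$$2z_N|g_N|\le2z_{N-1}^2\le\tfrac\alpha2z_{N-1}.$$
Consequently $\sum_{|j|\le N}\sigma_j\ge\frac\alpha2\sum_{j=-N-1}^Nz_j$. Because $D_j\le|g_j|(z_{j-1}+z_j)$, this yields (3.5). □

**Theorem 3.3.** *For $t\ge4$,*
$$c\Big(v_{t+1}+\sum_{k=4}^tD_k\Big)\le\sum_{k=4}^td_k\delta g_k+C\Big(v_3+\sum_{k\in I_t}|\Delta g_k|^2+\sum_{k=1}^t\tau_k\Big),$$
*where $I_t=\{1\le k\le t+3:\min(k,t-k)\le3K+3\}$ has at most $C$ elements.*

*Proof.* Divide the irregular indices in $[4,t]$ into three classes.

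*Indices outside $[3K,t-K]$.* Here $m_k\le s_k^2/\eta_0^2$. The sum of these terms is at most $C\sum_{I_t}|\Delta g_k|^2$.

*Indices in $[3K,t-K]$ that satisfy (3.4).* Lemma 3.2 assigns to each an interval contained in $[4,t]$. List these intervals by nonincreasing radius, and keep each one that is disjoint from those already kept. A discarded center lies within $2N$ of the center of a kept interval of radius $N$. Being irregular, it lies inside that interval. So the kept intervals cover this class.

*The remaining indices.* We claim that their values $\gamma_k^2$ sum to at most $C\sum_{k=1}^t\tau_k$. Put $a_j=\Delta^4g_j$. Both $a_j^2$ and $a_j|a_j|$ change by at most $\tau_j$ from $j$ to $j+1$.

If $|a_k|<\gamma_k/(2K)$, the failure of (3.4) gives $\gamma_k^2\le C\sum_{|j-k|\le K}\tau_j$, which suffices.

Otherwise, $\gamma_k\le2K|a_k|$ and $|\Delta^3g_k|\le16K|a_k|$. Consider two such indices $k<k'$ with $k'-k\ge65K$, and let $B=\max_{k\le j\le k'}|a_j|>0$. Then
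$$\Big|\sum_{j=k}^{k'-1}a_j\Big|=|\Delta^3g_{k'}-\Delta^3g_k|\le32KB.$$
The $a_j$ in this range therefore cannot all have one sign and modulus at least $B/2$. Hence $a_j|a_j|$ varies by at least $\frac34B^2$, and
$$a_{k'}^2\le\tfrac43\sum_{j=k}^{k'-1}\tau_j.$$
Apply this to consecutive such indices in each residue class modulo $65K$. The first one in each class satisfies $a_k^2\le a_1^2+\sum_{j=1}^t\tau_j$. This proves the claim up to the additional term $Ca_1^2\le C\sum_{I_t}|\Delta g_k|^2$, which the theorem allows.

Now sum $\sigma_k$ over $[4,t]$, using Lemma 3.2 on the kept intervals and Lemma 3.1 elsewhere. The terms $W_k$ telescope, and (3.3) finishes the proof. □

We also need to compare differences of $d$ with differences of $g$.

**Lemma 3.4.** *For $1\le j\le4$, we have $|\Delta^jd_k|\le|\Delta^jg_k|+C\sum_{i=k}^{k+j}\sqrt{D_i}$.*

*Proof.* Denote the last sum by $S$. If $|g_i|\le z_{i-1}$, then $|d_i-g_i|\le C\sqrt{D_i}$ and $z_i\asymp z_{i-1}$. This settles the case in which all $j+1$ steps are of this kind.

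If $|g_i|>z_{i-1}$, then $z_{i-1},z_i\le C|d_i|\le C\sqrt{D_i}$. When such a step occurs, the two observations show that $z_{k-1},\dots,z_{k+j}$ are all at most $CS$. Then $|\Delta^jd_k|\le CS$. □

## 4. Convergence of the method

We return to Algorithm 2.1 under Assumption A. Put
$$d^k=u^k-u^{k-1},\qquad g^k=(g_x^k,g_y^k),\qquad\ell=\beta L,\qquad\kappa=\beta^9+\ell\beta^2.$$
Let $\mathbf v_k$ and $\mathbf D_k$ be the sums of $v_k$ and $D_k$ over all coordinates. With $\phi^k=\beta(f(x^k)-f(x^{k-1}))$, we have
$$\Delta g_y^k=\beta A^\top d_x^k,\qquad\Delta g_x^k=-\beta Ad_y^{k+1}-\phi^k,\qquad\|\phi^k\|^2\le\ell\langle\phi^k,d_x^k\rangle.\tag{4.1}$$
In particular, $\|\Delta g^k\|^2\le C(\beta+\ell)^2(\mathbf v_k+\mathbf v_{k+1})$.

From now on we assume $\beta+\ell\le\beta_0$, where $\beta_0>0$ is sufficiently small and depends only on $\mu$. Lemma 2.3(3,4) gives
$$\mathbf v_{k+1}\le C\mathbf v_k,\qquad\mathbf v_k\le C\big(\|u^{k-1}\|\sqrt{\mathbf D_k}+\mathbf D_k\big).\tag{4.2}$$
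Since $\|g^{k+1}+\beta F(u^k)\|\le\beta\|d^{k+1}\|$, Lemma 2.3(1) also gives
$$\beta\|e(u^k)\|\le\|\min\{u^k,\beta F(u^k)\}\|\le C\sqrt{\mathbf v_{k+1}}.\tag{4.3}$$

**Theorem 4.1.** *Suppose that Assumption A holds and $\beta(1+L)\le\beta_0$. For integers $a\ge1$ and $0\le J\le1/\kappa$,*
$$\mathbf v_{a+J}+\sum_{k=a}^{a+J}\mathbf D_k\le C\mathbf v_a.$$

*Proof.* Any iterate can serve as the starting point, so let $a=1$. Fix $t\ge4$. For a sequence $w$, write $[w]=(\sum_{k=1}^t\|w^k\|^2)^{1/2}$. Put
$$M=\max_{1\le k\le t+1}\mathbf v_k,\qquad\mathcal D=\sum_{k=1}^t\mathbf D_k,\qquad\Pi=[\phi]^2/\ell,\qquad Y=M+\mathcal D+\Pi,$$
with $\Pi=0$ if $\ell=0$. By (4.2), $\mathbf v_k\le CM$ for $k\le t+10$. This controls all end terms caused by shifts of the index below.

By (4.1) and Lemma 3.4,
$$[\Delta^{j+1}g]\le\beta[\Delta^jd]+C(\beta+\sqrt\ell)\sqrt Y\quad(0\le j\le4),$$
$$[\Delta^jd]\le[\Delta^jg]+C\sqrt Y\quad(1\le j\le4).$$
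Induction gives $[\Delta^jg]\le\beta^j[d]+C(\beta+\sqrt\ell)\sqrt Y$ for $1\le j\le5$. Thus the sum of $\tau_k$ over all coordinates and all $k\le t$ is at most
$$[\Delta^5g]\big(2[\Delta^4g]+[\Delta^5g]\big)\le C\kappa[d]^2+C(\beta+\ell)Y.\tag{4.4}$$
For the mixed term we used $\beta^4(\beta+\sqrt\ell)[d]\sqrt Y\le C\kappa[d]^2+\beta Y$.

Next, $\delta g^k=\sum_{j=-2}^1w_j\Delta g^{k+j}$, where $(w_{-2},w_{-1},w_0,w_1)=\frac1{12}(-1,7,7,-1)$. These weights sum to one and satisfy $w_j=w_{-1-j}$. Hence
$$\langle d^k,\delta g^k\rangle=\beta\sum_jw_j\big(\langle d_x^{k+j},Ad_y^k\rangle-\langle d_x^k,Ad_y^{k-j}\rangle\big)-\sum_jw_j\langle d_x^k,\phi^{k+j}\rangle.$$
The terms containing $A$ telescope in $k$. In the last sum, replace $d_x^k$ by $d_x^{k+j}$, sum over $k$, and then use (4.1). This gives
$$\begin{aligned}\sum_{k=4}^t\langle d^k,\delta g^k\rangle&\le-\Pi+C[\phi][\Delta d]+C(\beta+\ell)M\\&\le-\tfrac12\Pi+C\ell\beta^2[d]^2+C(\beta+\ell)Y.\end{aligned}\tag{4.5}$$

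Sum Theorem 3.3 over the coordinates and insert (4.4) and (4.5). Since $[d]^2\le CtM$,
$$\mathbf v_{t+1}+\mathcal D+\Pi\le C\mathbf v_1+C\kappa tM+C(\beta+\ell)Y.$$
For small $\beta_0$ it follows that
$$\mathbf v_{t+1}+\mathcal D\le C\mathbf v_1+C(\kappa t+\beta_0)M.$$
By (4.2), this also holds for $t<4$. Suppose that $\kappa t\le c$ with $c$ small. Applying the inequality at every time up to $t$ gives $M\le C\mathbf v_1$, and then $\mathcal D\le C\mathbf v_1$. A bounded number of consecutive intervals of this length covers the range $J\le1/\kappa$. □

**Lemma 4.2.** *Let $\tilde u^k=(x^{k-1},y^k)$. For every $w\in\Omega$,*
$$\|u^k-w\|^2\le\|u^{k-1}-w\|^2-2\beta\langle F(w),\tilde u^k-w\rangle+C\mathbf v_k.$$

*Proof.* By Lemma 2.3(2), half the increase of the squared distance is at most
$$\langle d^k,u^k-w\rangle\le\langle g^k,u^k-w\rangle+\|d^k\|^2\le\langle g^k,\tilde u^k-w\rangle+C\mathbf v_k.$$
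Now use $g^k=-\beta F(\tilde u^k)$ and the monotonicity of $F$. □

**Theorem 4.3.** *Suppose that Assumption A holds, $u^*\in\Omega^*$, $\beta(1+L)\le\beta_0$ and $1\le t\le1/\kappa$. There is $\alpha>0$, depending only on $\mu$, such that*
$$\|e(u^t)\|\le CB(\beta^2t)^{-\alpha},\qquad B=\|u^0\|+\|u^*\|+\|F(u^0)\|.$$

For large $t$, the choice $\beta=((1+L)t)^{-1/3}$ is admissible. It gives a polynomial rate on every solvable problem satisfying Assumption A.

*Proof.* Put $\rho_k=B^2+\sum_{j=1}^k\mathbf v_j$. We have $\mathbf v_1\le C\beta^2B^2$, and Lemma 4.2 with $w=u^*$ gives $\|u^k\|^2\le C\rho_k$. By (4.2),
$$\rho_k\le C\rho_{k-1},\qquad\mathbf D_k\ge c\,\mathbf v_k^2/\rho_k.$$
Let $S_k=\mathbf v_t+\sum_{j=k}^t\mathbf D_j$. Theorem 4.1 gives $S_k\le C\mathbf v_k$ for $k\le t$. Hence, for some constant $\alpha'>0$,
$$S_{k+1}\le S_k(1-c\,\mathbf v_k/\rho_k)\le S_k(\rho_{k-1}/\rho_k)^{\alpha'}.$$
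Multiplying these inequalities gives $\mathbf v_t\le C\beta^2B^2(B^2/\rho_t)^{\alpha'}$. Theorem 4.1 also gives $\rho_t\ge ct\,\mathbf v_t$. Therefore
$$\mathbf v_t\le C\beta^2B^2(\beta^2t)^{-\alpha'/(1+\alpha')},$$
and (4.2)–(4.3) finish the proof. □

## 5. Convergence rate

**Theorem 5.1.** *Suppose that Assumption A holds and $\beta(1+L)\le\beta_0$. For every positive starting point and every $t\ge2$,*
$$\mathbf v_t\le CR_t^2(1/t+\kappa).$$
*Consequently, (1.4) holds.*

*Proof.* Write $R=R_t$. Lemma 2.3(1,2) gives $V(z^+,g)\le C\max\{z,z^+\}^2$. Together with Lemma 2.3(4) and (4.1), this shows that $\mathbf v_k\le CR^2$ for $2\le k\le t$.

Let $a+J\le t$ and $1\le J\le1/\kappa$. By Theorem 4.1, some $k\in(a,a+J]$ has $\mathbf D_k\le C\mathbf v_a/J$, and $\mathbf v_{a+J}\le C\mathbf v_k$. So (4.2) gives
$$\mathbf v_{a+J}\le C\big(R\sqrt{\mathbf v_a/J}+\mathbf v_a/J\big)\le\tfrac14\mathbf v_a+C_1R^2/J,\tag{5.1}$$
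provided that $J$ is at least a constant $J_0\ge2$. We may assume that $1/\kappa\ge2J_0$.

We prove $\mathbf v_k\le C_2R^2(1/k+\kappa)$ for $2\le k\le t$ by induction. For $k\le2J_0+2$, it holds if $C_2$ is large. For larger $k$, apply (5.1) with $J=\lfloor\min\{k/2,1/\kappa\}\rfloor$ and $a=k-J\ge k/2$. This gives
$$\mathbf v_k\le(\tfrac12C_2+3C_1)R^2(1/k+\kappa),$$
which closes the induction when $C_2\ge6C_1$. Finally, (1.4) follows from (4.2)–(4.3). □

**Corollary 5.2.** *Suppose that Assumption A holds and that $F(w)>0$ componentwise for some $w\in\Omega$. In iterations $2^j\le k<2^{j+1}$, use the step $\beta_*2^{-j/9}$ if $L=0$, and $\beta_*2^{-j/3}$ if $L>0$. If $\beta_*$ is small enough, then $\operatorname{dist}(u^k,\Omega^*)\to0$, and*
$$\operatorname{dist}(u^k,\Omega^*)=O(k^{-7/18})\ \text{ if }L=0,\qquad\|e(u^k)\|=O(k^{-1/6})\ \text{ if }L>0.$$
*Here the bound on $\beta_*$ depends on the problem and on $u^0$, and the implied constants also depend on $\beta_*$.*

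For a linear program, the hypothesis on $w$ is equivalent to $\Omega^*$ being nonempty and bounded.

*Proof.* Choose $\rho\ge\|u^0-w\|+1$ so that $\langle F(w),u-w\rangle\ge2$ whenever $u\in\Omega$ and $\|u-w\|\ge\rho-1$. While $\|u^{k-1}-w\|\le\rho$, we have $\|d^k\|=O(\beta)$ and $\mathbf v_k=O(\beta^2)$, with constants depending on the problem. For small $\beta_*$, a step has length at most one. By Lemma 4.2, a step starting at distance at least $\rho-1$ from $w$ does not increase that distance. The iterates therefore stay in the ball of radius $\rho$ about $w$.

In block $j$ we have $\kappa\le2^{-j}$. Theorem 5.1 gives $\mathbf v_k=O(2^{-j})$ at the end of that block. The inequality $\mathbf v_{k+1}\le C\mathbf v_k$ remains valid when the step is multiplied by $\lambda\le1$: apply Lemma 2.3(4) to $g^{k+1}$ and $\lambda g^k$, and use $V(z,\lambda g)\le V(z,g)$. Theorem 4.1 then extends the bound through the next block.

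Thus $\mathbf v_k=O(1/k)$, and (4.3) gives the two rates for the residual. Boundedness and continuity give $\operatorname{dist}(u^k,\Omega^*)\to0$. For affine $F$, Robinson's theorem [17] gives $\operatorname{dist}(u,\Omega^*)=O(\|e(u)\|)$ whenever $\|e(u)\|$ is sufficiently small, which completes the case $L=0$. □

## 6. Worst-case examples

We now show that each term of (1.4) is attained. The problems in Propositions 6.1 and 6.4 have $b>0$ and $f(0)>0$. Hence their only solution is $0$, and it is strictly complementary.

### 6.1. Slow decay

**Proposition 6.1.** *For $0<\beta\le\beta_0$ and $t\ge1$, some linear program with $n=m=2$ and $\|A\|=1$ has a run with*
$$\|e(u^t)\|\ge cR_t\min\{1,1/(\beta\sqrt t)\}.$$

*Proof.* First take $f=0$, $b=0$ and
$$A=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad x^0=(1+\varepsilon,1),\qquad y^0=(1,1).$$
Put $\xi=x_1-x_2$ and $\eta=y_1-y_2$. As long as all coordinates lie in $[\frac12,2]$ and $|\xi|,|\eta|\le4\varepsilon$, Lemma 2.3(1) gives
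$$\eta^k=\eta^{k-1}+\beta\xi^{k-1}+O(\beta^2\varepsilon^3),\qquad\xi^k=\xi^{k-1}-\beta\eta^k+O(\beta^2\varepsilon^3).$$
The sums $x_1+x_2$ and $y_1+y_2$ change by $O(\beta^2\varepsilon^2)$ per step. The linear part preserves the norm $(\xi^2+\eta^2+\beta\xi\eta)^{1/2}$.

Take $\varepsilon=c\min\{1,1/(\beta\sqrt t)\}$ with $c$ small. By induction, the stated bounds persist up to time $t$, and this norm stays in $[\varepsilon/2,2\varepsilon]$. Thus $R_t\le4$ and $\|e(u^t)\|\ge c\varepsilon$. By continuity, the conclusion survives when $f$ and $b$ are replaced by small positive vectors. □

For the projected method (1.2) with $f=0$ and $b=0$, the error terms in this example vanish. Its residual then stays bounded below for all $t$ and all small $\beta$.

### 6.2. Periodic profiles

Let $P$ be a large integer and $\omega=2\pi/P$. A *profile* consists of a real trigonometric polynomial $g(s)$ of degree at most two in $\omega s$, together with a positive $P$-periodic solution of
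$$z_k=z_{k-1}+d(z_{k-1},g(k)).$$
Positive multiples of profiles are profiles. Write $\hat g_j=P^{-1}\sum_kg(k)e^{-ij\omega k}$, and define $\hat d_j$ likewise, with sums over one period. Put
$$Z_j=\overline{\hat g_j}\,\hat d_j,\qquad S=\frac1P\sum_kd_kg'(k)=2\omega(\operatorname{Im}Z_1+2\operatorname{Im}Z_2).\tag{6.1}$$
Since $\hat d_0=0$, Lemma 2.3(2) gives $\hat g_0<0$ whenever $g\not\equiv0$.

**Lemma 6.2.** *Let $\Gamma(\varphi)=a_1\sin\varphi+a_2\sin2\varphi$ with $|a_1|,|a_2|\le1$, and let $\rho>0$. If $\omega+\rho/\omega$ is small, each kernel has a profile with $g(s)=\rho\Gamma(\omega s)-\lambda$, where $0\le\lambda\le C\rho^2$ and $z_k=1+O(\rho/\omega)$. As $\omega+\rho/\omega\to0$,*
$$\Big(\frac{\operatorname{Re}Z_1}{\rho^2},\frac{\operatorname{Re}Z_2}{\rho^2},\frac{\operatorname{Im}Z_2}{\rho^3},\frac S{\rho^4}\Big)\to\Big(\frac{a_1^2}4,\frac{a_2^2}4,-\frac{\theta a_1^2a_2}8,\frac\theta{6\pi}\int_0^{2\pi}\Gamma^4\Big).\tag{6.2}$$

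*Proof.* Start at $z_0=1$. For $0\le\lambda\le\rho$ and $k\le P$, we have $z_k=1+O(\rho/\omega)$ and $0\le d_k-g(k)\le C\rho^2$. Moreover,
$$z_P-z_0=\sum_k(d_k-g(k))-P\lambda.$$
By the intermediate value theorem, this vanishes for some $\lambda\in[0,C\rho^2]$.

We have $\hat g_j=\rho a_j/(2i)$ for $j=1,2$, and $d_k-g(k)=\theta\rho^2(\Gamma(\omega k)^2+o(1))$. The second Fourier coefficient of $\Gamma^2$ is $-a_1^2/4$. This gives the first three limits.

For the last limit, let $\Xi(\varphi)=\int_0^\varphi\Gamma$. Then $z_{k-1}=1+(\rho/\omega)(\Xi(\omega k)+o(1))$, so
$$d_k=g(k)+\theta g(k)^2-\frac{\theta\rho^3}\omega\big((\Gamma^2\Xi)(\omega k)+o(1)\big).$$
The sums of $gg'$ and $g^2g'$ over a period vanish exactly, because both are derivatives of trigonometric polynomials of degree less than $P$. Hence
$$\frac S{\rho^4}\to-\frac\theta{2\pi}\int_0^{2\pi}\Gamma^2\Gamma'\Xi=\frac\theta{6\pi}\int_0^{2\pi}\Gamma^4.\qquad\square$$

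These profiles have $S>0$ when $\Gamma\ne0$ and $\omega+\rho/\omega$ is small enough. A quartic contact with zero can produce the opposite sign.

**Lemma 6.3.** *For large $P$, each kernel has a profile with*
$$z_k\le1,\qquad|\hat g_j|\le C\omega^{-4},\qquad|\hat d_j|\le C\omega,\qquad-S\asymp\omega.$$

*Proof.* Put $h(s)=(2/\omega)\sin(\omega s/2)$ and
$$g(s)=\eta-h(s)\,h(s+\tfrac12)\,h(s-\tfrac32)^2,$$
where $\eta>0$ is a small constant. This is a trigonometric polynomial of degree two, and $|g|\le C\omega^{-4}$. We have $g(0)=\eta$ and $g(k)\le-c$ for $1\le k\le P-1$, with $c$ independent of small $\eta$. Also $|g'(k)|\le C(1+k)^3$ for $k\ge0$. As $P\to\infty$, we have $g'(0)\to-9/8$ and $g'(1)\to7/8$.

Let $z_0\in[\eta,(2+\mu)\eta]$. Lemma 2.3(2) gives $z_k\le Cz_{k-1}^2$, and hence $z_k\le(C\eta)^{k+1}$, for $1\le k\le P-1$. Since $\eta\le d(z,\eta)\le(1+\mu)\eta$, the value $z_P$ lies in the same interval as $z_0$. The return map therefore has a fixed point.

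For this periodic solution, $\sum_k|d_k|\le C\eta$ and
$$PS=z_0\big(g'(0)-g'(1)\big)+O(\eta^2).$$
Fixing $\eta$ small enough gives $-PS\asymp1$. □

### 6.3. Cycles

**Proposition 6.4.** *Let $\beta(1+L)\le\beta_0$.*

1. *Some linear program with $\|A\|\le1$ has a periodic run with $\|e(u^k)\|\ge c\beta^{7/2}R_k$ for all $k$.*
2. *If $L>0$, some problem with affine $f$ satisfying Assumption A has a periodic run with $\|e(u^k)\|\ge c\sqrt{\beta L}\,R_k$ for all $k$.*

*In both cases, $n=m=O(1/\beta)$.*

*Proof.* We first explain how profiles are assembled into a run. Take finitely many LQP profiles, and use all $P$ time shifts of each as the coordinates of $x^k$. Form $y^k$ from SQP profiles in the same way. Then $\|u^k\|$ is constant. Collect the Fourier coefficients of the profiles into vectors $\hat g_j^x,\hat d_j^x,\hat g_j^y,\hat d_j^y$.

Let $\beta A$ be block circulant, acting at frequency $j$ by a matrix $M_j$. Let $\beta f(x)=\beta f(0)+Hx$, where $H$ acts at frequency $j$ by a scalar $H_j$. We take conjugate values at $-j$, and zero values at frequency $0$ and at every frequency absent from the inputs. The means $\hat g_0<0$ then determine $f(0)>0$ and $b>0$. With $\zeta_j=e^{ij\omega}-1$, the remaining equations of Algorithm 2.1 are
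$$M_j\hat d_j^y=\bar\zeta_j\tilde g_j,\qquad M_j^*\hat d_j^x=\zeta_j\hat g_j^y,\qquad\text{where }\tilde g_j=\hat g_j^x+H_j\hat d_j^x/\zeta_j.\tag{6.3}$$

For nonzero vectors $X,Y$, the equations $MY=p$ and $M^*X=q$ are solvable whenever $X^*p=q^*Y$. One solution is
$$M=\frac{pY^*}{\|Y\|^2}+\frac{Xq^*}{\|X\|^2}-\frac{(X^*p)XY^*}{\|X\|^2\|Y\|^2}.$$
Thus (6.3) is solvable if
$$(\hat d_j^x)^*\tilde g_j=(\hat g_j^y)^*\hat d_j^y\ne0.\tag{6.4}$$
In both constructions below, $\tilde g_j$ and $\hat g_j^y$ are $O(\rho)$, and the common value in (6.4) has modulus $\asymp\rho^2$. Then $\|\hat d_j^x\|,\|\hat d_j^y\|\ge c\rho$, so $\|M_j\|\le C\omega$. Choosing $P=\lceil C'/\beta\rceil$ with $C'$ large gives $\|A\|\le1$ and $\omega\asymp\beta$.

Both constructions use at most five bounded profiles in each block. In the $y$-block, one of them is a profile of Lemma 6.2 with $\Gamma=\sin$, multiplied by a factor $\asymp1$. Therefore
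$$\|u^k\|\le C\sqrt P,\qquad\|e(u^k)\|\ge\|\max\{g_y^{k+1},0\}\|/\beta\ge c\sqrt P\,\rho/\omega.\tag{6.5}$$

*Part 1.* Take $H=0$ and $\rho=\omega^{9/2}$. For each kernel, use the four profiles of Lemma 6.2 with
$$(a_1,a_2)=(1,0),\ (0,1),\ (1,1),\ (1,-1).$$
Add the profile of Lemma 6.3, scaled so that $S=-\rho^4$. Its scaling factor is $\asymp\rho^2\omega^{-1/2}=\rho\omega^4$. After scaling, it has
$$|\hat g_j|\le C\rho,\qquad|Z_j|\le C\rho^2\omega^5=o(\rho^3).$$
So its vector on the left of (6.2) tends to $(0,0,0,-1)$.

The five limit vectors span $\mathbb R^4$. Giving the first four weight one, and the fifth a suitable positive weight, produces $(\frac34,\frac34,0,0)$. For large $P$, nearby positive weights produce exactly this vector from the five actual vectors. Multiply each profile by the square root of its weight. By (6.1),
$$(\hat g_j^x)^*\hat d_j^x=(\hat g_j^y)^*\hat d_j^y=\tfrac34\rho^2\qquad(j=1,2).$$
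Thus (6.4) holds, and (6.5) gives the assertion.

*Part 2.* Take $\rho=c_2\omega\sqrt\ell$ with $c_2$ small. In each block use only the profile with $(a_1,a_2)=(1,0)$, so that only $j=1$ must be considered. Lemma 6.2 and (6.1) give, for each kernel,
$$\operatorname{Re}Z_1\asymp|\hat d_1|^2\asymp\rho^2,\qquad0<\operatorname{Im}Z_1\le C\rho^4/\omega.$$
Put $H_1=-\frac\ell8e^{-i\varphi}\zeta_1$ with $0\le\varphi\le\omega/4$. Then
$$\operatorname{Re}H_1=|H_1|\sin(\omega/2-\varphi)\ge|H_1|^2/\ell,$$
so A1 holds.

The left side of (6.4) is $\overline{Z_1^x}-\frac\ell8e^{-i\varphi}|\hat d_1^x|^2$, and its real part is $\asymp\rho^2$. Its argument is negative at $\varphi=0$ and at least $(c-Cc_2^2)\ell\omega$ at $\varphi=\omega/4$. The argument of the right side lies in $(0,Cc_2^2\ell\omega]$. For small $c_2$, some $\varphi$ makes the two arguments equal. Multiplying the SQP profile by a factor $\asymp1$ makes the moduli equal as well. Now (6.5) applies. □

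Let $\mathcal E(t,\beta,L)$ be the supremum of $\|e(u^t)\|/R_t$ over all dimensions, all solvable problems satisfying Assumption A, and all positive starting points.

**Theorem 6.5.** *If $\beta(1+L)\le\beta_0$ and $t\ge\beta^{-2}$, then*
$$\mathcal E(t,\beta,L)\asymp\frac1{\beta\sqrt t}+\beta^{7/2}+\sqrt{\beta L}.$$
*For all sufficiently large $t$,*
$$\inf_{0<\beta\le\beta_0}\mathcal E(t,\beta,0)\asymp t^{-7/18},\qquad\inf_{0<\beta\le\beta_0/2}\mathcal E(t,\beta,1)\asymp t^{-1/6}.$$

*Proof.* The first statement combines Theorem 5.1 with Propositions 6.1 and 6.4. For the upper bounds on the infima, take $\beta=t^{-1/9}$ and $\beta=t^{-1/3}$, respectively. For the lower bounds, use Proposition 6.1 when the step is smaller than these values, and Proposition 6.4 when it is larger. □

## 7. Conclusions

For cocoercive mappings, and in particular for degenerate linear programs, the LQP-SQP predictor with suitably small steps reaches any prescribed residual on a solvable problem without a correction step. With projections in place of the interior terms, this fails for constant steps. Relative to the size of the iterates, the exact worst-case exponent for linear programs and small constant steps is $7/18$. This is slower than the exponent $1/2$ of the extragradient method.

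The constants come from a compactness argument and are not explicit, and the exponent in Theorem 4.3 is not claimed to be sharp. The cycling problems depend on the step. They rule out a convergence threshold determined by $\|A\|$ and $\mu$ alone, but not one that depends on the individual problem.

## References

[1] A. Alhomaidan, A. Bnouhachem, A. Latif, *An LQP-SQP alternating direction method for solving variational inequality problems with separable structure*, J. Nonlinear Sci. Appl., **10** (2017).

[2] K. J. Arrow, L. Hurwicz, H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, (1958).

[3] A. Auslender, M. Teboulle, S. Ben-Tiba, *A logarithmic-quadratic proximal method for variational inequalities*, Comput. Optim. Appl., **12** (1999), 31–40.

[4] J. P. Bailey, G. Gidel, G. Piliouras, *Finite regret and cycles with fixed step-size via alternating gradient descent-ascent*, COLT, (2020).

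[5] Y. Cai, A. Oikonomou, W. Zheng, *Finite-time last-iterate convergence for learning in multi-player games*, NeurIPS, (2022).

[6] M. J. Fox, J. S. Shamma, *Population games, stable games, and passivity*, Games, **4** (2013), 561–583.

[7] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program., **53** (1992), 99–110.

[8] B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[9] E. Hairer, C. Lubich, G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, (2006).

[10] B.-S. He, S. Xu, X.-M. Yuan, *On convergence of the Arrow–Hurwicz method for saddle point problems*, J. Math. Imaging Vision, **64** (2022), 662–671.

[11] B.-S. He, Y. Xu, X.-M. Y. Yuan, *A logarithmic-quadratic proximal prediction-correction method for structured monotone variational inequalities*, Comput. Optim. Appl., **35** (2006), 19–46.

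[12] J. Hofbauer, W. H. Sandholm, *Stable games and their dynamics*, J. Econom. Theory, **144** (2009), 1665–1693.

[13] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756.

[14] T. Nan, S. Das Gupta, G. Iyengar, C. Kroer, *On the O(1/T) convergence of alternating gradient descent-ascent in bilinear games*, arXiv:2510.03855.

[15] T. Nan, G. Iyengar, C. Kroer, S. Das Gupta, *AltGDA achieves global O(1/T) ergodic convergence in matrix games*, arXiv:2609.32995.

[16] T. Nan, C. Kroer, *Logarithmic regret for alternating mirror descent*, arXiv:2611.05243.

[17] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Stud., **14** (1981), 206–214.

[18] M. J. Smith, *The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov*, Transportation Sci., **18** (1984), 245–252.

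[19] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets, *LongTails: automated research in optimization*, arXiv:2611.13872.
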